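# Minimax Off-Policy Sample Complexity of Linear MDPs with Action-Triggered Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear MDP with action-triggered observations, the state is seen only when an action happens to reveal it. Ryabchenko and Mou learn in this model through an action-sequence feature map, which they estimate to accuracy $\varepsilon$ from $\widetilde O(d^3H^2/(\lambda^2\varepsilon^2))$ off-policy transitions. Here $d$ is the feature dimension, $H=(1-\gamma)^{-1}$ is the horizon, and $\lambda$ bounds the eigenvalues of the feature second-moment matrix from below. We determine how far this can be improved. Suppose there are $A$ actions, with known observation probabilities at least $\beta_0\ge0$, and put $L=(1-\gamma(1-\beta_0))^{-1}$ and $\Gamma=\min\{d+\log A,\ L\log A\}$. The minimax sample size for the feature map is $(d+L^2\Gamma)/(\lambda\varepsilon^2)$, up to absolute constants. With known rewards, the minimax sample size for a policy that is $\varepsilon$-optimal in normalized value is $(d+H^2\Gamma)/(\lambda\varepsilon^2)$, up to logarithms. The lower bounds require $d\ge5$, $A\ge3$, $L\ge2$, $\lambda\le1/(4d)$, and $\varepsilon$ below an absolute constant. The upper bounds are statistical and do not claim efficient computation.

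## 1 Introduction

An agent that sees its state only occasionally must commit to a sequence of actions after each observation. Ryabchenko and Mou [RM25] model this by Action-Triggered Sporadically Traceable MDPs (ATST-MDPs), in which action $a$ reveals the next state with probability $\beta_a$. For linear MDPs [Jin+20], they show that the value of every action-sequence is linear in a $2d$-dimensional map $\psi$. Their regret guarantee takes a uniformly accurate estimate of $\psi$ as input. Their Corollary 3.7 supplies one from

$$O\!\left(\frac{d^3H^2\log(Ad)}{\lambda^2\varepsilon^2}\right)\tag{1}$$

off-policy transitions.

We ask how many transitions are necessary, both for estimating $\psi$ and for finding a good policy by any method. The answer has a different form from (1). With a constant number of actions and no lower bound on the observation probabilities, estimating $\psi$ has three regimes, under the conditions in the abstract:

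| Dimension | $d\le H$ | $H\le d\le H^3$ | $d\ge H^3$ |
|---|---|---|---|
| Minimax sample size times $\lambda\varepsilon^2$ | $dH^2$ | $H^3$ | $d$ |

Two facts produce this form. First, a blind sequence of length $L$ can act on about $\min\{d,L\log A\}$ separate estimation errors at once, so that they add up. Second, uniformity over all states costs a factor $d$ only at the first transition. After that, the law of the state is dominated by one measure of mass at most $d$, and uniformity costs $\log d$.

**Related work.** To our knowledge, (1) is the best previous bound for estimating $\psi$, and no lower bound was available. The closest lower bound is due to Lee and Jamieson [LJ26]. They determine the online regret of tabular MDPs with delayed observations up to logarithms, and their rate involves the minimum of the delay and the branching factor. Their hard instance hides a codeword that must be played as an action-sequence, and ours uses the same device. Our construction must also remove the benefit of waiting for an observation, and it uses linear extrapolation to hide the signal from the data. One of our algorithms adapts the truncated value iteration of [Jin+24]. Appendix A discusses other work.

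**Our contributions and paper organization:**

- Section 2 defines the model and the two minimax problems.
- Section 3 gives the sample complexity of estimating $\psi$, up to constants, under Condition 2.2. The upper bound improves on (1) by a factor of order at least $d^2/\lambda\ge d^3$. We also find the extra cost of unknown observation probabilities.
- Section 4 gives the sample complexity of policy learning, up to logarithms, under the same condition and with known rewards and observation probabilities.

## 2 Problem Setting

### 2.1 Preliminaries and Notation

**ATST-MDPs.** An ATST-MDP $(\mathcal S,\mathcal A,P,r,\gamma,\beta)$ has $A\ge2$ actions, deterministic rewards in $[0,1]$, and discount $\gamma\in(0,1)$. The initial state is observed. After action $a$, a *data-burst* occurs with probability $\beta_a$ and reveals the new state and the accumulated reward. Otherwise nothing is revealed.

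We use normalized values $V^\pi(s)=(1-\gamma)\mathbb E\sum_{h\ge1}\gamma^{h-1}r(s_h,a_h)$. Policies may be randomized and may depend on the observed history. The optimal value $V^*$ is taken under the same observation constraints. It is attained by a policy that maps each observed state to an action-sequence, played until the next data-burst [RM25, Put94]. A policy is *$\varepsilon$-optimal* if $V^\pi(s)\ge V^*(s)-\varepsilon$ for every $s$.

**Assumption 2.1 (Linear MDP, as in [RM25]).** We have $P(\cdot|s,a)=\langle\phi(s,a),\mu(\cdot)\rangle$ and $r(s,a)=\langle\phi(s,a),\theta\rangle$, where $\mu$ is a vector of $d$ signed measures. Moreover $\|\phi(s,a)\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\||\mu|(\mathcal S)\|_2\le\sqrt d$.

**The action-sequence feature map.** For $s\in\mathcal S$ and $w\in\mathcal A^{\mathbb N}$, let $\phi_h(s,w)=\mathbb E\,\phi(s_h,w_h)$ when $w$ is played from $s_1=s$. Put $q_a=\gamma(1-\beta_a)$. Expanding the definition in [RM25] gives

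$$\psi(s,w)=\big(\psi^{(1)},\psi^{(2)}\big)(s,w)=\frac12\sum_{h\ge1}\Big(\prod_{i<h}q_{w_i}\Big)\big((1-\gamma)\phi_h,\ \gamma\beta_{w_h}\phi_h\big).\tag{2}$$

An estimate $\widehat\psi$ is *$\varepsilon$-accurate* if $\sup_{s,w}\|\widehat\psi-\psi\|_2\le\varepsilon$. It is *$\varepsilon$-admissible* if it also has norm at most one and is continuous in $w$ for the product topology.

**Notation.** Write $Pf(s,a)=\int f\,dP(\cdot|s,a)$ and $w^+=(w_2,w_3,\dots)$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim$ hide such constants.

### 2.2 Off-Policy Data

We keep the data model of [RM25]. The learner receives $N$ independent samples $(s_i,a_i,s_i',b_i)$. The pair $(s_i,a_i)$ has law $\mathcal D$. Given this pair, $s_i'\sim P(\cdot|s_i,a_i)$ and $b_i\sim\mathrm{Ber}(\beta_{a_i})$ are independent.

An *instance* with parameters $(d,A,\gamma,\beta_0,\lambda)$ is a linear ATST-MDP and a law $\mathcal D$ such that

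$$\min_a\beta_a\ge\beta_0,\qquad \mathbb E_{\mathcal D}[\phi\phi^\top]\succeq\lambda I\succ0.$$

The learner knows these parameters and $\mathcal S,\phi,r,\beta$, but not $\mu$. Section 3.1 removes knowledge of $\beta$. Throughout,

$$H=\frac1{1-\gamma},\qquad q=\gamma(1-\beta_0),\qquad L=\frac1{1-q},\qquad\Gamma=\min\{d+\log A,\ L\log A\}.$$

Thus $L\le H$ bounds the effective length of a blind stretch. The unrestricted model is $\beta_0=0$, where $L=H$. Only the lower bounds use the following condition.

**Condition 2.2.** We have $d\ge5$, $A\ge3$, $L\ge2$, $\lambda\le1/(4d)$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.

Taking a trace shows that every instance has $\lambda\le1/d$, so the restriction on $\lambda$ costs only a constant factor.

## 3 Feature Map Estimation

**Theorem 3.1 (Upper bound).** *Let $\varepsilon,p\in(0,1/2]$. There is an estimator that, on every instance, is $\varepsilon$-admissible with probability at least $1-p$ whenever*

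$$N\ge C\,\frac{d+L^2(\Gamma+\log(1/p))}{\lambda\varepsilon^2}.$$

We use one estimator for each branch of $\Gamma$. The first estimates the action-matrices of [RM25] in a norm in which they are contractions. The second runs backward regression with fresh data at each step. Appendix B contains the proof.

**Theorem 3.2 (Lower bound).** *Under Condition 2.2, an estimator that is $\varepsilon$-accurate with probability at least $3/4$ on every instance needs*

$$N\ge c\,\frac{d+L^2\Gamma}{\lambda\varepsilon^2}.$$

*This holds even for finite state spaces, known $\mathcal D$, and $\beta\equiv\beta_0$.*

The proof is in Appendix D. In particular, at $\beta_0=0$ and fixed $A$, no bound of order $(d+H^{\alpha})/(\lambda\varepsilon^2)$ is possible with $\alpha<3$.

### 3.1 Unknown Data-Burst Probabilities

Suppose now that the learner knows $\beta_0$ but not $\beta$, and that $\mathcal D$ gives each action probability at least $p_{\min}\in(0,1/A]$. The corresponding term in [RM25] is $dH^2\log(Ad)/(p_{\min}\varepsilon^2)$. Its sharp form is linear in $L$ and free of $d$.

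**Theorem 3.3.** *In this setting, under Condition 2.2, the least $N$ for which some estimator is $\varepsilon$-admissible with probability at least $3/4$ on every instance is, up to absolute constants,*

$$\frac{d+L^2\Gamma}{\lambda\varepsilon^2}+\frac{L\log A}{p_{\min}\varepsilon^2}.$$

Appendix E contains the proof.

## 4 Policy Learning from Off-Policy Data

A learner could try to avoid these costs by never estimating $\psi$. We show that the same quantity $\Gamma$ governs policy learning.

### 4.1 Algorithm

Let $\mathcal W\subseteq\mathcal A^{\mathbb N}$ be closed under $w\mapsto w^+$. For bounded $K:\mathcal S\times\mathcal W\to\mathbb R$, define

$$FK(s,w)=\beta_{w_1}\sup_{w'\in\mathcal W}K(s,w')+(1-\beta_{w_1})K(s,w^+),$$

$$\mathbb TK(s,w)=(1-\gamma)r(s,w_1)+\gamma P[FK(\cdot,w)](s,w_1).$$

For a batch $B$ of samples, let $x_i=\phi(s_i,a_i)$ and $\Lambda_B=\sum_{i\in B}x_ix_i^\top$. The least-squares estimate of $Pf$ is

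$$\widehat P_Bf(s,a)=\sum_{i\in B}c_i(s,a)f(s_i'),\qquad c_i(s,a)=\phi(s,a)^\top\Lambda_B^{-1}x_i.$$

Algorithm 1 handles the branch $\Gamma=L\log A$. Appendix C.1 gives a fixed-point method for the other branch.

**Algorithm 1 (Truncated value iteration over action-sequences).** Put $J=\lceil H\log(1/\varepsilon)\rceil$, $n_0=\lceil L\log(H/\varepsilon)\rceil$ and $\rho=\varepsilon/H$. Let $\mathcal W$ consist of the sequences that equal a fixed default action after position $n_0$. Split the data into batches $B_0,\dots,B_J$, with sizes given in Appendix C.2.

1. Set $K_0=Y_0=0$.
2. For $t=1,\dots,J$ and each $(s,w)$, set
$$K_t=\operatorname{median}\{K_{t-1},\ (1-\gamma)r(s,w_1)+\gamma Y_{t-1}-\rho,\ K_{t-1}+1/H\},$$
$$Y_t(s,w)=Y_{t-1}(s,w)+\widehat P_{B_t}[(FK_t-FK_{t-1})(\cdot,w)](s,w_1).$$
3. At the initial state $s$, play a sequence maximizing $(1-\gamma)r(s,w_1)+\gamma\widehat P_{B_0}[FK_J(\cdot,w)](s,w_1)$.
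4. At each later observed state $s$, play a sequence maximizing $K_J(s,\cdot)$.

The function $K_J$ may be inaccurate at some states, provided every transition is unlikely to reach them. The initial state is arbitrary, so step 3 treats it with a separate regression.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Upper bound).** *Let $\varepsilon,p\in(0,1/2]$ and $\iota=\log(dH/(\varepsilon p))$. There is a learner that, on every instance, returns an $\varepsilon$-optimal policy with probability at least $1-p$ whenever*

$$N\ge C\iota^3\,\frac{d+H^2\Gamma}{\lambda\varepsilon^2}.$$

**Theorem 4.2 (Lower bound).** *Under Condition 2.2, a learner that returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance needs*

$$N\ge c\,\frac{d+H^2\Gamma}{\lambda\varepsilon^2}.$$

*This holds even for finite state spaces, known $\mathcal D$, and $\beta\equiv\beta_0$. The term $H^2\Gamma$ is necessary even if optimality is required at only one known initial state.*

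The proofs are in Appendices C and D. Together the theorems quantify the cost of missing observations. Fix $A\ge3$ and let $d\le H^2$. With full observation, Theorem 4.1 uses $\widetilde O(H^2/(\lambda\varepsilon^2))$ samples. Under Condition 2.2, sporadic observation multiplies this by $\min\{d,L\}$, up to logarithms. This happens although the dataset is fully observed and the benchmark has the same observation constraints as the learner.

In the main hard instance, a source state leaks at rate $1/H$ into a bank of registers, each holding a slightly biased sign. A blind sequence guesses the signs in turn. The data see the source only in a mixture with an unbiased distribution, which shrinks the visible bias by a factor of order $H$.

## 5 Discussion and Future Work

Under Condition 2.2, the off-policy estimation problem of [RM25] now has matching bounds in dimension, number of actions, discount, observation rate, coverage and accuracy. For policy learning a logarithmic gap remains. Our lower bounds leave open the cases $A=2$ and $L<2$.

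Some of our procedures range over exponentially many sequences. It would be useful to know when the same rates can be achieved efficiently. Our results concern passive data and make no claim about minimax online regret.

## References

[Che+23] M. Chen et al. *Efficient Reinforcement Learning with Impaired Observability: Learning to Act with Delayed and Missing State Observations*. arXiv:2306.01243, 2023.

[DJW20] Y. Duan, Z. Jia, and M. Wang. "Minimax-Optimal Off-Policy Evaluation with Linear Function Approximation". *ICML*, 2020.

[Jin+20] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. "Provably Efficient Reinforcement Learning with Linear Function Approximation". *COLT*, 2020.

[Jin+24] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. *Truncated Variance Reduced Value Iteration*. arXiv:2405.12952, 2024.

[Kit+23] T. Kitamura et al. "Regularization and Variance-Weighted Regression Achieves Minimax Optimality in Linear MDPs: Theory and Practice". *ICML*, 2023.

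[KS91] O. Kallenberg and R. Sztencel. "Some Dimension-Free Features of Vector-Valued Martingales". *Probability Theory and Related Fields* 88, 1991.

[LJ26] H. Lee and K. Jamieson. "Minimax Optimal Strategy for Delayed Observations in Online Reinforcement Learning". *ICML*, 2026. arXiv:2603.03480.

[Pin94] I. Pinelis. "Optimum Bounds for the Distributions of Martingales in Banach Spaces". *Annals of Probability* 22, 1994.

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[RM25] A. Ryabchenko and W. Mou. *Reinforcement Learning with Action-Triggered Observations*. arXiv:2510.02149, 2025.

[Sid+18] A. Sidford, M. Wang, X. Wu, and Y. Ye. "Variance Reduced Value Iteration and Faster Algorithms for Solving Markov Decision Processes". *SODA*, 2018.

[Tro15] J. A. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.

[Xie+23] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. "The Role of Coverage in Online Reinforcement Learning". *ICLR*, 2023.

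[Xio+22] W. Xiong et al. *Nearly Minimax Optimal Offline Reinforcement Learning with Linear Function Approximation: Single-Agent MDP and Markov Game*. arXiv:2205.15512, 2022.

[YW21] M. Yin and Y.-X. Wang. *Optimal Uniform OPE and Model-based Offline Reinforcement Learning in Time-Homogeneous, Reward-Free and Task-Agnostic Settings*. arXiv:2105.06029, 2021.

## A Additional Related Work

**Missing observations.** Chen et al. [Che+23] prove online regret bounds for tabular MDPs with delayed or missing states.

**Fully observed problems.** Duan, Jia and Wang [DJW20] study evaluation of one policy with linear features. Yin and Wang [YW21] study uniform evaluation in tabular models, and policy learning in linear models with anchor points. Xiong et al. [Xio+22] give nearly optimal offline bounds for linear MDPs at large sample sizes. Kitamura et al. [Kit+23] treat a generative model, where the learner chooses its queries. Our lower bounds do not apply to that setting.

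**Borrowed tools.** Recursive estimation of truncated increments comes from [Jin+24], and policy extraction by monotonicity comes from [Sid+18]. Domination of low-rank transitions by a single measure is familiar from the study of coverability [Xie+23]. Lemma B.3 is a standard step in Hilbert-space martingale inequalities [KS91, Pin94].

## B Feature Map Estimation: Proofs

### B.1 Some Technical Lemmas

Call a batch of size $n$ *regular* if $\Lambda_B\succeq(\lambda n/2)I$. By the matrix Chernoff inequality [Tro15, Theorem 5.1.1], this fails with probability at most $de^{-\lambda n/8}$. In the upper bounds we condition on all pairs $(s_i,a_i)$ and work on the event that all batches are regular.

Since $Pf$ is linear in $\phi$, a regular batch satisfies

$$(\widehat P_B-P)f(s,a)=\sum_{i\in B}c_i(s,a)\big(f(s_i')-Pf(s_i,a_i)\big),\qquad\sum_{i\in B}c_i(s,a)^2\le\frac2{\lambda n}.\tag{3}$$

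Let $\nu=\sum_{j=1}^d|\mu_j|$. Assumption 2.1 and Cauchy–Schwarz give

$$P(\cdot|s,a)\le\nu\ \text{ for all }(s,a),\qquad\nu(\mathcal S)\le d.\tag{4}$$

**Lemma B.1.** *Fix a norm on $\mathbb R^k$, $k\le d$, and a function $f:\mathcal S\to\mathbb R^k$ with $\|f\|\le1$. For a regular batch of size $n$, with probability at least $1-\delta$,*

$$\sup_{s,a}\|(\widehat P_B-P)f(s,a)\|\lesssim\sqrt{\frac{d+\log(1/\delta)}{\lambda n}}.$$

*Proof.* The left side is at most the supremum of

$$\sum_i x^\top\Lambda_B^{-1}x_i\,\langle y,f(s_i')-Pf(s_i,a_i)\rangle$$

over $x$ in the Euclidean unit ball and $y$ in the dual unit ball. Passing to $1/2$-nets, each of size at most $5^d$, loses a factor of four. For each pair in the nets, the squared coefficients sum to $x^\top\Lambda_B^{-1}x\le2/(\lambda n)$. Apply Hoeffding's inequality and a union bound. ∎

Define $\|v\|_\phi=\sup_{s,a}|\phi(s,a)^\top v|$. This is a norm because $\lambda>0$, and $\|v\|_\phi\le\|v\|_2$. We use the same symbol for the induced operator norm. The action-matrix $M_a=\int\mu(ds)\phi(s,a)^\top$ satisfies $\phi^\top M_av=P[\phi(\cdot,a)^\top v]$. Hence

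$$\|M_a\|_\phi\le1,\qquad\phi_h(s,w)^\top=\phi(s,w_1)^\top M_{w_2}\cdots M_{w_h}.$$

**Lemma B.2.** *Let $\eta\le1$. From $C(d+\log(A/p))/(\lambda\eta^2)$ samples one can construct matrices with $\|\widetilde M_a\|_\phi\le1$ such that $\max_a\|\widetilde M_a-M_a\|_\phi\le\eta$ with probability at least $1-p$.*

*Proof.* Let $\widehat M_a=\Lambda_B^{-1}\sum_ix_i\phi(s_i',a)^\top$. The batch is regular with probability at least $1-p/2$. Apply Lemma B.1 to $f=\phi(\cdot,a)$, with the norm dual to $\|\cdot\|_\phi$ and $\delta=p/(2A)$. This gives $\|\widehat M_a-M_a\|_\phi\le\eta/2$ for all $a$. Dividing $\widehat M_a$ by $\max\{1,\|\widehat M_a\|_\phi\}$ moves it by at most $\eta/2$. ∎

**Lemma B.3.** *If $\mathbb EX=0$ and $\|X\|_2\le b$, then for every fixed vector $x$ and $u>0$,*

$$\mathbb E\cosh(u\|x+X\|_2)\le e^{u^2b^2/2}\cosh(u\|x\|_2).$$

*Proof.* The function $t\mapsto\cosh(u\sqrt t)$ is increasing and convex on $[0,\infty)$. Also $\|x+X\|_2^2\le\|x\|_2^2+b^2+2\langle x,X\rangle$, and $\langle x,X\rangle$ is centered and bounded by $b\|x\|_2$. The expectation is therefore at most the average of $\cosh(u(\|x\|_2\pm b))$. This average equals $\cosh(u\|x\|_2)\cosh(ub)$, and $\cosh(ub)\le e^{u^2b^2/2}$. ∎

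**Lemma B.4.** *Suppose $\widehat\phi_h$ depends only on $(s,w_1,\dots,w_h)$ and has norm at most one. Suppose also that $\|\widehat\phi_h-\phi_h\|_2\le E(h)$ uniformly, with $E$ nondecreasing. Let $G\ge1$ be geometric with mean $L$. Substituting $\widehat\phi_h$ in (2) gives a $\frac12\mathbb E[E(G)]$-admissible estimate.*

*Proof.* We have $(1-\gamma)+\gamma\beta_a=1-q_a$. So the linear map applied to $\phi_h$ in (2) has norm at most $\omega_h/2$, where $\omega_h=(1-q_{w_h})\prod_{i<h}q_{w_i}$. The weights $\omega_h$ sum to one, and $\sum_{h>t}\omega_h\le q^t=\Pr(G>t)$. This gives the error and norm bounds. The series converges uniformly and each term depends on finitely many actions, which gives continuity. ∎

### B.2 Proof of Theorem 3.1

**The branch $\Gamma=d+\log A$.** Apply Lemma B.2 with $\eta=\varepsilon/L$, and set $\widehat\phi_h^\top=\phi(s,w_1)^\top\widetilde M_{w_2}\cdots\widetilde M_{w_h}$. Euclidean unit vectors have $\|\cdot\|_\phi\le1$, and all the matrices are contractions in this norm. Hence $\|\widehat\phi_h\|_2\le1$, and telescoping gives $\|\widehat\phi_h-\phi_h\|_2\le(h-1)\eta$. Lemma B.4 completes this case.

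**The branch $\Gamma=L\log A$.** Put $T=\lceil L\log(1/\varepsilon)\rceil$ and $\ell=L\log A+\log(d/p)$. For a large constant $C_0$, take disjoint batches of sizes

$$N_1=\left\lceil\frac{C_0(d+\ell)}{\lambda\varepsilon^2}\right\rceil,\qquad N_t=\left\lceil\frac{C_0L\ell\,e^{-t/(2L)}}{\lambda\varepsilon^2}\right\rceil\quad(2\le t\le T).$$

Since $e^{-T/(2L)}\ge\sqrt{\varepsilon/e}$, every $\lambda N_t$ is at least $8\log(3dT/p)$. All batches are therefore regular with probability at least $1-p/3$. Their total size is $O((d+L^2\ell)/(\lambda\varepsilon^2))$. This is within the stated budget, because $L^2\log d\le L^3+(\log d)^3\lesssim L^3+d$.

Set $\widehat\phi_h=0$ for $h>T$. For a word $(w_1,\dots,w_h)$ with $h\le T$, define

$$f_h(s)=\phi(s,w_h),\qquad f_t(s)=\Pi\big[\widehat P_{B_t}f_{t+1}(s,w_t)\big]\quad(t<h),\qquad\widehat\phi_h(s,w)=f_1(s),$$

where $\Pi$ projects onto the Euclidean unit ball. Let $e_t$ be the difference between $f_t$ and the function given by the same recursion with the true $P$. Then $e_h=0$. The true functions lie in the unit ball, so

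$$\|e_t(s)\|_2\le\big\|Pe_{t+1}(s,w_t)+(\widehat P_{B_t}-P)f_{t+1}(s,w_t)\big\|_2.\tag{5}$$

Condition on the batches after $B_t$, which determine $f_{t+1}$. Apply Lemma B.3 to each summand in (3), whose norm is at most $2|c_i|$, and then apply Jensen's inequality to $Pe_{t+1}$. Taking expectations gives

$$\sup_s\mathbb E\cosh(u\|e_t(s)\|_2)\le e^{4u^2/(\lambda N_t)}\sup_s\mathbb E\cosh(u\|e_{t+1}(s)\|_2).$$

For $h\ge2$, iteration yields $\sup_s\mathbb E\cosh(u\|e_2(s)\|_2)\le e^{u^2v_h}$, where

$$v_h=\sum_{t=2}^{h-1}\frac4{\lambda N_t}\le\frac{8\varepsilon^2}{C_0\ell}e^{h/(2L)}.$$

We now pass from a fixed state to all states. By Jensen's inequality and (4),

$$\cosh\Big(u\sup_{s,a}P\|e_2\|_2(s,a)\Big)\le\int\cosh(u\|e_2\|_2)\,d\nu.$$

The right side has expectation at most $de^{u^2v_h}$. Markov's inequality, with the best choice of $u$, shows that with probability at least $1-\delta$,

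$$\sup_{s,a}P\|e_2\|_2(s,a)\le2\sqrt{v_h\log(2d/\delta)}.\tag{6}$$

Take $\delta=p/(3(2A)^h)$, so that $\log(2d/\delta)\lesssim\ell(1+h/L)$. At $t=1$, bound the two terms of (5) by (6) and Lemma B.1. The failure probabilities, summed over all words, total at most $2p/3$. On the remaining event, for all $h\le T$,

$$\sup_{s,w}\|\widehat\phi_h-\phi_h\|_2\le\frac{C\varepsilon}{\sqrt{C_0}}\,e^{h/(4L)}\sqrt{1+h/L}\le\frac\varepsilon4e^{h/(2L)}.$$

The case $h=1$ has no error.

Apply Lemma B.4 with $E(h)=\frac\varepsilon4e^{h/(2L)}+\mathbb I(h>T)$. The variable $G$ is stochastically dominated by $1+LX$, with $X$ standard exponential, so $\mathbb Ee^{G/(2L)}\le2\sqrt e<4$. Also $\Pr(G>T)\le e^{-T/L}\le\varepsilon$. The estimate is therefore $\varepsilon$-admissible. ∎

## C Policy Learning: Proofs

For $\pi:\mathcal S\to\mathcal W$, define $\mathbb T^\pi$ by replacing the supremum in $F$ with $K(s,\pi(s))$. Both $\mathbb T$ and $\mathbb T^\pi$ are monotone $\gamma$-contractions in the supremum norm.

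Let $K^\pi(s,w)$ be the value of playing $w$ until the first data-burst and following $\pi$ afterwards. Conditioning on the first round shows that $K^\pi$ is the fixed point of $\mathbb T^\pi$. When $\mathcal W=\mathcal A^{\mathbb N}$, the function $K^*$ of an optimal policy satisfies $V^*=\sup_wK^*(\cdot,w)$, so it is the fixed point of $\mathbb T$.

The next two subsections prove the two branches of Theorem 4.1.

### C.1 The Branch $\Gamma=d+\log A$

Take $\mathcal W=\mathcal A^{\mathbb N}$ and $\eta=\varepsilon/(8H)$. Use half of the data to obtain the matrices of Lemma B.2, with failure probability $p/2$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_\phi$, which contains $\theta$. For $v\in\mathcal B$, let $(y_w(v))_w$ be the unique bounded solution of

$$y_w=(1-\gamma)\theta+\gamma\beta_{w_1}v+q_{w_1}\widetilde M_{w_2}y_{w^+}.$$

The three coefficients sum to one, and the last two sum to $\gamma$. Hence $y_w(v)\in\mathcal B$, and $v\mapsto y_w(v)$ is $\gamma$-Lipschitz. It is also continuous in $w$. Put

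$$K^v(s,w)=\phi(s,w_1)^\top y_w(v),\qquad V^v=\max_wK^v(\cdot,w),\qquad m(v)=\int V^v\,d\mu.$$

Then $m$ is a $\gamma$-contraction of $\mathcal B$ and has a fixed point.

Take an $\eta$-net of $\mathcal B$ with at most $(3/\eta)^d$ points. For each net point, estimate $m(v)$ by regressing $V^v$ on the second half of the data. By Lemma B.1, all estimates $\widehat m(v)$ are within $\eta$ in $\|\cdot\|_\phi$, with probability at least $1-p/2$, once this half has size $C(d\log(3/\eta)+\log(1/p))/(\lambda\eta^2)$.

Choose the net point $v$ minimizing $\|\widehat m(v)-v\|_\phi$. A net point nearest the fixed point has true residual at most $2\eta$, so the chosen point has $\|m(v)-v\|_\phi\le4\eta$. Therefore

$$|\mathbb TK^v-K^v|(s,w)=\big|\phi(s,w_1)^\top\big[\gamma\beta_{w_1}(m(v)-v)+q_{w_1}(M_{w_2}-\widetilde M_{w_2})y_{w^+}\big]\big|\le4\eta.$$

Let $\pi$ be greedy for $K^v$, so that $\mathbb T^\pi K^v=\mathbb TK^v$. By contraction, both $K^*$ and $K^\pi$ are within $4H\eta$ of $K^v$. Thus $V^*-V^\pi\le8H\eta=\varepsilon$. The sample size is $O(\iota H^2(d+\log A)/(\lambda\varepsilon^2))$. ∎

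### C.2 The Branch $\Gamma=L\log A$

We show that Algorithm 1 returns a $9\varepsilon$-optimal policy. Rescaling $\varepsilon$ then gives the theorem. Note that $|\mathcal W|=A^{n_0}$, and take

$$|B_1|=\dots=|B_J|=n=\left\lceil\frac{8J}{\lambda\varepsilon^2}\log\frac{6dJ^2|\mathcal W|}{\varepsilon p}\right\rceil,\qquad|B_0|=\left\lceil\frac{C\iota^2(d+\log(|\mathcal W|/p))}{\lambda\varepsilon^2}\right\rceil.$$

The total is $O(\iota^3(d+H^2L\log A)/(\lambda\varepsilon^2))$. All batches are regular with probability at least $1-p/3$.

**Step 1: inaccurate states are rarely reached.** By construction, $K_t-K_{t-1}\in[0,1/H]$ everywhere. The same holds for $FK_t-FK_{t-1}$, and $0\le K_t\le J/H$. Define

$$\xi_t(s,w)=Y_t(s,w)-P[FK_t(\cdot,w)](s,w_1).$$

The function $K_t$ depends only on $B_1,\dots,B_{t-1}$. So (3) expresses $\xi_t(s,w)$ as a martingale whose increments have squared ranges summing to at most $2J/(\lambda nH^2)$. The Azuma–Hoeffding inequality gives

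$$\Pr(|\xi_t(s,w)|>\rho)\le2e^{-\lambda n\varepsilon^2/J}.$$

Let $\mathcal Z$ be the set of states at which $|\xi_t(s,w)|>\rho$ for some $t$ and $w$. By (4) and the choice of $n$, we have $\mathbb E\nu(\mathcal Z)\le p\varepsilon/(3J)$. Hence, with probability at least $1-p/3$,

$$(J/H)\,P(\mathcal Z|s,a)\le\rho\quad\text{for all }(s,a).\tag{7}$$

Work on this event. Outside $\mathcal Z$, the middle argument of the median defining $K_t$ lies in $[\mathbb TK_{t-1}-2\rho,\ \mathbb TK_{t-1}]$.

**Step 2: the values are large enough.** Let $K_t^\circ=\mathbb T^t0$. Its increments lie in $[0,1/H]$, so

$$K_t^\circ=\operatorname{median}\{K_{t-1}^\circ,\ \mathbb TK_{t-1}^\circ,\ K_{t-1}^\circ+1/H\}.$$

Put $\Delta_t=\sup_{s\notin\mathcal Z,\,w}(K_t^\circ-K_t)_+$. By (7), $\mathbb TK_t^\circ-\mathbb TK_t\le\gamma\Delta_t+\rho$ at every state. The median is monotone and commutes with adding a constant, so

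$$\Delta_t\le\max\{\Delta_{t-1},\ \gamma\Delta_{t-1}+3\rho\}.$$

Thus $\Delta_t\le3H\rho=3\varepsilon$, and $\mathbb TK_J\ge K_{J+1}^\circ-4\varepsilon$ everywhere.

Let $K_{\mathcal W}$ be the fixed point of $\mathbb T$ on $\mathcal W$. Then $K_{J+1}^\circ\ge K_{\mathcal W}-\gamma^J\ge K_{\mathcal W}-\varepsilon$. Changing a sequence after position $n_0$ changes $K^*$ by at most $q^{n_0}$. Hence $\max_{w\in\mathcal W}K^*\ge V^*-q^{n_0}$, and the restriction of $K^*$ to $\mathcal W$ satisfies $\mathbb TK^*\ge K^*-\gamma q^{n_0}$. Iterating gives

$$\max_wK_{\mathcal W}\ge V^*-(1+\gamma H)q^{n_0}=V^*-Hq^{n_0}\ge V^*-\varepsilon.$$

Altogether, at every state,

$$\max_w\mathbb TK_J(s,w)\ge V^*(s)-6\varepsilon.\tag{8}$$

**Step 3: the greedy policy attains these values.** Outside $\mathcal Z$,

$$K_t\le\max\{K_{t-1},\mathbb TK_{t-1}\}\le\max\{K_{t-1},\mathbb TK_J\}.$$

By induction, $K_J\le\mathbb TK_J$ there. Let $\pi$ be greedy for $K_J$, and put $\Delta=\sup_{s,w}(\mathbb TK_J-K^\pi)_+$. Then $K_J-K^\pi$ is at most $\Delta$ outside $\mathcal Z$ and at most $J/H$ on $\mathcal Z$. By (7),

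$$\mathbb TK_J-K^\pi=\mathbb T^\pi K_J-\mathbb T^\pi K^\pi\le\gamma\Delta+\rho.$$

Therefore $\Delta\le H\rho=\varepsilon$.

**Step 4: the first sequence.** The functions $FK_J(\cdot,w)$ are independent of $B_0$ and bounded by $J/H\lesssim\iota$. By Lemma B.1 and a union bound over $\mathcal W$, the objective in step 3 of the algorithm is uniformly within $\varepsilon$ of $\mathbb TK_J$, with probability at least $1-p/3$. By (8), the selected sequence satisfies $\mathbb TK_J(s,w)\ge V^*(s)-8\varepsilon$. The returned policy has value $K^\pi(s,w)\ge V^*(s)-9\varepsilon$. ∎

## D Lower Bounds: Proofs

Assume Condition 2.2 with $\varepsilon_0\le1/320$, and set $\beta_a=\beta_0$ for all $a$. Note that $\gamma\ge q\ge1/2$. We build two families indexed by sign vectors $z$. Within each family only $\mu$ depends on $z$. Write $Q_z$ for the law of the dataset, and $U=2V-1$ for the centered value.

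### D.1 A Testing Lemma

The binary relative entropy satisfies

$$\mathrm{kl}(3/4\,\|\,x)\ge\tfrac16\log(1/x)\qquad(0<x\le1/2).\tag{9}$$

Indeed, the difference of the two sides is decreasing on this interval and positive at $x=1/2$.

**Lemma D.1.** *Suppose a statistic $g\in[-1,1]^n$ satisfies $Q_z(\langle g,z\rangle\ge n/32)\ge3/4$ for every $z\in\{\pm1\}^n$. Then $\max_z\mathrm{KL}(Q_z\|Q_0)\gtrsim n$ for every law $Q_0$.*

*Proof.* Draw $z$ uniformly. If the data are drawn from $Q_0$ independently of $z$, the event has probability at most $\min\{1/2,e^{-n/2048}\}$, by symmetry and Hoeffding's inequality. If they are drawn from $Q_z$, it has probability at least $3/4$. Apply the data-processing inequality and (9). ∎

### D.2 The Register Family

Fix integers $m,k\ge1$. Put $n=mk$ and $\zeta=64\varepsilon$, and let $z\in\{\pm1\}^{m\times k}$. We require either

$$m=1,\ \ 2^k\le A,\qquad\text{or}\qquad2\le m\le L/16,\ \ 2^k+1\le A,\ \ 2n+4\le d.\tag{10}$$

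**States and actions.** There are a source $o$, two absorbing states $t_\pm$, and registers $(j,i,\sigma)\in[m]\times[k]\times\{\pm1\}$. We call $j$ the *stage*. There is one action "guess $v$" for each $v\in\{\pm1\}^k$. If $m\ge2$, there is also an action "wait". Any remaining actions duplicate a guess.

**Measures and rewards.** Four coordinates of $\mathbb R^d$ are named $o,\mathrm{mask},+,-$. If $m\ge2$, each register also has its own coordinate, whose measure is the point mass at that register. Let $\mu_\pm=\delta_{t_\pm}$, let $\mu_{\mathrm{mask}}$ be uniform on the registers, and let

$$\mu_o=\gamma\delta_o+(1-\gamma)\sum_{j,i,\sigma}\frac{1+\zeta\sigma z_{ji}}{2n}\,\delta_{(j,i,\sigma)}.$$

Any remaining coordinates have measure $\mu_{\mathrm{mask}}$. Set $\theta_+=1$ and $\theta_-=0$, and set all other entries of $\theta$ to $1/2$.

**Features.** Define

$$D_1=1,\qquad\kappa_j=\frac{\gamma\beta_0D_j}{1+\gamma\beta_0D_j},\qquad D_{j+1}=(1-\kappa_j)qD_j.$$

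These numbers satisfy

$$\kappa_j=(1-\kappa_j)\gamma\beta_0D_j,\qquad\kappa_j\le\gamma\beta_0\le1-q.\tag{11}$$

Let $e_i$ denote the coordinate vectors. Set $\phi(o,a)=e_o$ and $\phi(t_\pm,a)=e_\pm$. A guess at stage one is final: $\phi((1,i,\sigma),v)=e_{\sigma v_i}$. In every other case,

$$\phi((j,i,\sigma),a)=\kappa_{j'}e_-+(1-\kappa_{j'})e_{(j',i,\sigma)},$$

where $j'=j$ for waiting and $j'=j-1$ for a guess. We call this a *move to stage $j'$*. The risk $\kappa_{j'}$ is chosen to cancel the value of a possible observation.

All features are probability vectors and all $\mu_i$ are probability measures, so Assumption 2.1 holds.

**Data.** Add one probe state for each coordinate. Under every action, probe $i\ne o$ has feature $e_i$, and probe $o$ has feature $(e_o+e_{\mathrm{mask}})/2$. Under $\mathcal D$, the action is uniform and probe $o$ has mass $8\lambda$. The other probes share the remaining mass equally. Each gets at least $3\lambda$, because $\lambda(3d+5)\le1$. The inequality

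$$\|v\|_2^2\le8\Big(\frac{v_o+v_{\mathrm{mask}}}2\Big)^2+3\sum_{i\ne o}v_i^2$$

then gives $\mathbb E_{\mathcal D}[\phi\phi^\top]\succeq\lambda I$.

Let $Q_0$ be the data law at $\zeta=0$. Only samples from probe $o$ depend on $z$. They reach $(j,i,\sigma)$ with probability $(1+1/H+\zeta\sigma z_{ji}/H)/(4n)$. The $\chi^2$-divergence of such a transition from its law at $\zeta=0$ is at most $\zeta^2/(2H^2)$. Hence

$$\mathrm{KL}(Q_z\|Q_0)\le4N\lambda\zeta^2/H^2.\tag{12}$$

**Values.** Realize each transition by drawing a coordinate $I_h\sim\phi(s_h,a_h)$ and then $s_{h+1}\sim\mu_{I_h}$. Let $\tau$ be the first round with $I_h\in\{+,-\}$, and identify these two coordinates with $\pm1$. Then $U=\mathbb E[\gamma^{\tau-1}I_\tau]$, with payoff zero when $\tau=\infty$.

Under full observation, the optimal centered value at stage $j$ is $D_j$. To check the Bellman equation, note that a correct final guess gives $1=D_1$. By (11), a move to stage $j'$ gives

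$$-\kappa_{j'}+(1-\kappa_{j'})\gamma D_{j'}=D_{j'+1},$$

and $(D_j)$ is decreasing.

An agent that has seen one register attains this value by repeating a guess with $v_i=\sigma$. Call a policy *responsive* if it does so. Any policy can be made responsive without knowing $z$ and without lowering its value.

**Lemma D.2.** *There is a number $U_0$, independent of $z$ and the policy, with the following property. Each responsive policy $\pi$ has a vector $g^\pi\in[-1,1]^n$, independent of $z$, such that*

$$U_z^\pi(o)=U_0+\frac\zeta n\langle g^\pi,z\rangle.$$

*Moreover, $U_z^*(o)\ge U_0+\zeta/16$.*

*Proof.* Call round $h$ *blind* if $s_h$ is a register and no register, including $s_h$, has been revealed. Stop the trajectory when it first reveals a register or enters $t_\pm$. There are three contributions to $U$.

1. The first register is revealed on arrival. The exit time from $o$ and the stage entered have laws independent of $\pi$ and $z$. This contributes a constant $U_0$.
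2. A move to stage $j'$ in a blind round $h$ enters $t_-$ or reveals a register. Given the trajectory so far, the contribution is $\gamma^{h-1}[-\kappa_{j'}+(1-\kappa_{j'})\gamma\beta_0D_{j'}]$. This is zero by (11).
3. A final guess $v$ is made in a blind round. This contributes $\gamma^{\tau-1}\sigma v_i$.

Let $g^\pi_{ji}$ be the conditional expectation of $\gamma^{\tau-1}v_i\,\mathbb I(\text{case 3})$, given that the first register is $(j,i,\sigma)$. Before stopping, the agent has seen only $o$, with reward $1/2$ per round. The risks $\kappa_{j'}$ depend only on the stage. So $g^\pi_{ji}$ depends on neither $\sigma$ nor $z$, and case 3 contributes

$$\sum_{j,i,\sigma}\frac{1+\zeta\sigma z_{ji}}{2n}\,\sigma g^\pi_{ji}=\frac\zeta n\langle g^\pi,z\rangle.$$

It remains to find a responsive policy with $z_{ji}g^\pi_{ji}\ge1/16$ for all $j,i$. The probability of leaving $o$ in round $t$, multiplied by $\gamma^{t-1}$, is $\alpha_t=(1-\gamma)\gamma^{2(t-1)}$. These weights decrease and sum to $1/(1+\gamma)\ge1/2$.

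If $m=1$, always guess the single row of $z$ until a register is seen. Then $z_{1i}g^\pi_{1i}=q\sum_t\alpha_t\ge1/4$.

If $m\ge2$, repeat the following block until a register is seen: wait $3m$ times, then guess the rows $z_1,\dots,z_m$ in order. Suppose the trajectory leaves $o$ during a waiting round and enters stage $j$. Its final guess is then scheduled within $4m$ rounds, and that guess is $z_j$. By (11), discounting, remaining unobserved and avoiding $t_-$ together retain a factor of at least $q^2$ per round. This exit time therefore contributes at least $\alpha_tq^{8m}\ge\alpha_t(1-8m/L)\ge\alpha_t/2$ to $z_{ji}g^\pi_{ji}$.

Every other exit time contributes at least $-\alpha_t$. Waiting rounds come first in each block, so they carry at least three quarters of the total weight. Hence $z_{ji}g^\pi_{ji}\ge\frac12(\frac38-\frac14)=\frac1{16}$. ∎

### D.3 Proof of Theorem 4.2

**The term $H^2\Gamma$.** Make the learner's output $\pi$ responsive. If it is $\varepsilon$-optimal at $o$, then Lemma D.2 gives

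$$\frac\zeta n\langle g^\pi,z\rangle\ge\frac\zeta{16}-2\varepsilon=\frac\zeta{32}.$$

Lemma D.1 and (12) imply $N\gtrsim nH^2/(\lambda\varepsilon^2)$ for every $(m,k)$ satisfying (10).

Taking $m=1$ and $k=\lfloor\log_2A\rfloor$ gives $n\gtrsim\log A$. Next consider

$$k=\lfloor\log_2(A-1)\rfloor,\qquad m=\left\lfloor\min\Big\{\frac L{16},\frac{d-4}{2k}\Big\}\right\rfloor.$$

If $m\ge2$, this pair satisfies (10) and gives $n\gtrsim\min\{d,L\log A\}$. Otherwise $L<32$ or $d<4k+4$, so $\min\{d,L\log A\}\lesssim\log A$. Since $\Gamma\le\log A+\min\{d,L\log A\}$, one of the two choices has $n\gtrsim\Gamma$.

**The term $d$.** We use a second family. Let $n=d-2$, $\zeta=16\varepsilon$ and $\eta_z=\zeta z/\sqrt n$ for $z\in\{\pm1\}^n$. The states are $t_\pm$ and all vectors $x=(z-z')/\|z-z'\|_2$ with $z\ne z'$. These include the $2n$ signed basis vectors of $\mathbb R^n$. Give each action a sign $\chi(a)$, using both signs. Set

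$$\phi(t_\pm,a)=e_\pm,\qquad\phi(x,a)=\tfrac12(1,1,\chi(a)x),\qquad\theta=e_+,$$

$$\mu_\pm=\delta_{t_\pm},\qquad\mu_i=(\eta_z)_i(\delta_{t_+}-\delta_{t_-})\quad(i\in[n]).$$

Then $P(t_+|x,a)=(1+\chi(a)\langle x,\eta_z\rangle)/2$ and $\||\mu|(\mathcal S)\|_2^2=2+4\zeta^2\le d$. Assumption 2.1 holds.

Under $\mathcal D$, the action is uniform and each signed basis vector has mass $2\lambda$. The states $t_\pm$ share the remaining mass, which is at least $8\lambda$. The cross terms cancel, so $\mathbb E_{\mathcal D}[\phi\phi^\top]\succeq\lambda I$. Bounding KL by $\chi^2$ against the model with $\zeta=0$ gives $\mathrm{KL}(Q_z\|Q_0)\le4N\lambda\zeta^2$.

If a policy's first action at $x$ has mean sign $f(x)$, its loss there is

$$\tfrac\gamma2\big(|\langle x,\eta_z\rangle|-f(x)\langle x,\eta_z\rangle\big).$$

Suppose $\langle z,z'\rangle\le n/2$, and take $x=(z-z')/\|z-z'\|_2$. Then $\langle x,\eta_z\rangle=-\langle x,\eta_{z'}\rangle\ge\zeta/2$. The losses under $z$ and $z'$ sum to at least $\gamma\zeta/2\ge4\varepsilon$. No policy is $\varepsilon$-optimal for both.

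Let $g$ be the first sign vector for which the learner's output is $\varepsilon$-optimal, or zero if there is none. Whenever the learner succeeds, $\langle g,z\rangle>n/2$. Lemma D.1 gives $N\gtrsim d/(\lambda\varepsilon^2)$. The larger of the two lower bounds is at least half their sum. ∎

### D.4 Proof of Theorem 3.2

The preceding arguments hold for any accuracy at most $1/64$. Build both families with discount $q$, observation probability zero, and accuracy $5\varepsilon$. Call these the *blind instances*. Both of their horizon parameters equal $L$. Finding a $5\varepsilon$-optimal policy on them therefore needs $N\gtrsim(d+L^2\Gamma)/(\lambda\varepsilon^2)$.

Now keep $\phi,\mu,\theta,\mathcal D$, but use discount $\gamma$ and $\beta\equiv\beta_0$. The data are unchanged except for the indicators $b_i$, which the learner can simulate. By (2), the resulting feature map satisfies

$$\psi^{(1)}+\psi^{(2)}=\frac{1-q}2\sum_{h\ge1}q^{h-1}\phi_h.$$

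In both families, $2r-1=\langle\phi,e_+-e_-\rangle$. The value of playing $w$ from $s$ in the blind instance is thus

$$\tfrac12+\big\langle(\psi^{(1)}+\psi^{(2)})(s,w),\ e_+-e_-\big\rangle.$$

An $\varepsilon$-accurate estimate of $\psi$ determines all these values within $2\varepsilon$. In a blind instance, every policy is a mixture of sequences. Choosing a sequence within $\varepsilon$ of the estimated supremum therefore gives a $5\varepsilon$-optimal policy, and the lower bound follows. ∎

## E Unknown Data-Burst Probabilities: Proofs

We prove Theorem 3.3.

**Upper bound.** The estimates $\widehat\phi_h$ in Appendix B use $L$ but not $\beta$. Let $\widehat\beta_a$ be the empirical mean of the indicators for action $a$, and put $x=\log A/(Np_{\min})$. For $x$ below an absolute constant, the Chernoff and Bernstein inequalities give

$$|\widehat\beta_a-\beta_a|\lesssim\sqrt{\beta_ax}+x\quad\text{for all }a,$$

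with probability at least $7/8$.

Fix $w$ and write $\varpi_h=\prod_{i<h}q_{w_i}$. The coefficients $(1-\gamma)\varpi_h$ and $\gamma\beta_{w_h}\varpi_h$ in (2) form a probability law. It is the law of the time and type of the first stop, when round $h$ stops by termination with probability $1-\gamma$ and by a data-burst with probability $\gamma\beta_{w_h}$.

Since $\|\widehat\phi_h\|_2\le1$, replacing $\beta$ by $\widehat\beta$ changes the estimate by at most the total variation distance between the two laws. Coupling round by round bounds this distance by

$$\sum_h\varpi_h\gamma|\widehat\beta_{w_h}-\beta_{w_h}|\lesssim\sqrt{Lx}+Lx.$$

Here we used Cauchy–Schwarz with $\sum_h\varpi_h\le L$ and $\sum_h\varpi_h\gamma\beta_{w_h}\le1$. The change is at most $\varepsilon/2$ once $N\ge CL\log A/(p_{\min}\varepsilon^2)$. The norm bound and continuity hold as in Lemma B.4. Apply Theorem 3.1 with accuracy $\varepsilon/2$ and $p=1/8$.

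**Lower bound.** The families of Appendix D sample actions uniformly, so Theorem 3.2 gives the first term.

For the second, take a state $o$ and $d$ probes with features $e_1,\dots,e_d$. Let every $\mu_i=\delta_o$ and let $\theta=0$. Fix an action $a_0$. Set $\phi(o,a_0)=e_2$, and set $\phi(o,a)=e_1$ for $a\ne a_0$. Under $\mathcal D$, the state is a uniform probe. Independently, each $a\ne a_0$ has probability $p_{\min}$, and $a_0$ has the rest.

Let $w^a$ play $a\ne a_0$ for $\lceil L\rceil$ rounds and then play $a_0$ forever. By (2),

$$\big\langle(\psi^{(1)}+\psi^{(2)})(o,w^a),\ e_2\big\rangle=\tfrac12q_a^{\lceil L\rceil}.\tag{13}$$

In the reference model, let $1-\beta_a=(1-\beta_0)(1-\frac1{4L})$ for all $a$. In alternative $a^*\ne a_0$, change only $1-\beta_{a^*}$, to $(1-\beta_0)(1-\frac{1+\zeta}{4L})$, where $\zeta\le1$.

Since $L\ge2$, we have $q_a^L\ge(1-\frac1L)^L(1-\frac1{2L})^L\ge9/64$ in all these models. By the mean value theorem, the change lowers (13) at $a=a^*$ by at least $c\zeta$. It leaves (13) unchanged at the other actions. Take $\zeta=C\varepsilon$, decreasing $\varepsilon_0$ if necessary. An $\varepsilon$-accurate estimate then identifies $a^*$.

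Under the reference law, a uniformly chosen $a^*$ is identified with probability at most $1/(A-1)\le1/2$. By data processing and (9), some alternative has KL divergence at least $\frac16\log(A-1)$ from the reference.

On the other hand, $\beta_0\le1/2$, so the reference probabilities satisfy $\beta_a(1-\beta_a)\gtrsim1/L$. The perturbation is at most $\zeta/(4L)$. Each divergence is therefore $O(Np_{\min}\zeta^2/L)$. Comparing the two bounds gives $N\gtrsim L\log A/(p_{\min}\varepsilon^2)$. ∎
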